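# Network Security Games on Trees with Unbounded Resources: An Additive Approximation Scheme and EXP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for non-additive network security games take time exponential in the number of attacker resources. We study the zero-sum game in which attacked and unprotected nodes are deleted, and the defender receives the sum of the squared weights of the remaining components. Wang and Shroff obtain a polynomial algorithm on trees when the attacker has constantly many resources and the defender's budget is replaced by costs. We keep both budgets as hard constraints and let them be arbitrary. For node-weighted trees we give an efficient approximation scheme, whose additive error is any fixed fraction of the value of the intact network. Unless P = NP, the scheme cannot be made fully polynomial, even for unit weights. With weights written in binary, computing the value on trees is EXP-complete, so no polynomial algorithm exists. On some weighted trees, every optimal attack randomizes over $2^{n^{\Omega(1)}}$ sets.

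## 1. Introduction

A network is valuable because its parts can reach one another. The harm caused by losing a node therefore depends on which other nodes are lost, and a defender with few resources has to plan against combinations of failures.

The classical security game avoids this difficulty by allowing one attack [1] or by adding up the values of the attacked targets [2]. With one attack, equilibrium computation is equivalent to the defender's best-response problem [3]. Wang and Shroff [4] carry this point of view to non-additive utilities and several attacks, and conclude that these games are combinatorial optimization problems as well. This paper examines what remains of that conclusion when the number of attacks is large.

### 1.1 Motivation

The motivating example of [4] values a network by the sum of its squared component sizes, following [5]. Trees are presented there as a tractable case, under two assumptions. The attacker's budget $c$ is constant, and the defender pays for protection instead of obeying a budget. The following example shows why both assumptions matter.

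**Example 1.** Take a path whose two ends have weight $1/2$ and whose $N$ inner nodes have weight $0$. Deleting any nonempty set of inner nodes lowers the network value from $1$ to $1/2$. Every such set has Möbius coefficient $\pm1/2$, so the representation of [4] has at least $\binom Nc$ coordinates. Now suppose that each inner node is to be protected with probability $1/2$. The best plan protects all of them or none, on the toss of a coin. A cost function permits this plan, but a budget of $N/2$ does not.

Whether network games can be represented compactly and solved when $c$ is large was asked in [6]. We answer this on trees.

### 1.2 Related Works

One line of work concerns non-additive security games. The algorithms of [4, 6] use one coordinate for each nonzero Möbius coefficient. The approximation in [6] discards small coefficients, and its error bound grows as $2^c$.

A second line concerns attacks on networks without a randomizing defender. The critical node problem is our game with defender budget zero. It is polynomial on unit-weight trees [7], and NP-hard on trees if attacks fail with prescribed probabilities [8]. Related sequential games in pure strategies are complete for levels of the polynomial hierarchy [9]. The recent paper [10] studies other graph division games, and computes the best attack on a fixed defense for bounded treewidth.

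A third line concerns zero-sum games whose payoffs are computed by an arbitrary algorithm or circuit. These are EXP-complete [11, 12]. In our setting the payoff formula is fixed, and the input is only a weighted tree and two integers.

We borrow four tools: threshold rounding as in the Lovász extension [13], complementary variables in positive linear programs [14], set systems from Reed–Solomon codes [15], and interactive proofs with small space [16].

### 1.3 Our Results

The three questions of [4] concern representation, algorithms and complexity. On trees with arbitrary budgets, the answers depend on the required accuracy. Let $W$ be the total weight, so that the intact network has value $W^2$.

- **Fixed accuracy.** There is a compact representation with error $\epsilon W^2$. It gives a defense within $\epsilon W^2$ of optimal in time $F(\epsilon)$ times a fixed polynomial. The defense never exceeds its budget (Theorem 4).
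- **Inverse polynomial accuracy.** The value is NP-hard to approximate, even with unit weights (Theorem 6).
- **Exact solution.** With binary weights the problem is EXP-complete, and it stays EXP-hard for exponentially small errors (Theorem 5).

**Table 1: Solution status on trees**

| Attacker | Defender | Weights | Error | Status |
|---|---|---|---|---|
| constant budget | costs | unit | none | polynomial [4, 6] |
| any budget | any budget | binary | $\epsilon W^2$, fixed $\epsilon$ | **polynomial** |
| any budget | any budget | unit | $W^2/\mathrm{poly}(n)$ | **NP-hard** |
| any budget | any budget | binary | none | **EXP-complete** |

Section 2 defines the game. Section 3 builds the representation and Section 4 solves it. Section 5 proves EXP-completeness, Section 6 derives further lower bounds, and Section 7 concludes. The technical proofs are in the Appendix.

## 2. Model and Preliminary

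### 2.1 Problem Description

**Players and targets.** The targets are the $n$ nodes of a tree $T$. Node $v$ has a rational weight $w_v\ge0$, and $W=\sum_v w_v>0$. Unit weights give the network value used in [4].

**Strategies.** Simultaneously, the attacker chooses a set $A$ of at most $c$ nodes and the defender chooses a set $D$ of at most $k$ nodes. Both budgets are part of the input.

**Payoff structure.** For a set $X$ of deleted nodes, let
$$f(X)=\sum_{C\text{ a component of }T-X} w(C)^2 .$$
The defender receives $f(A\setminus D)$, and the attacker minimizes this quantity. In the notation of [4], $B_a(X)=W^2-f(X)$ and $L_a=0$.

**Solution concept.** Both players may randomize, and $\mathrm{val}$ denotes the minimax value. The game is zero-sum, so this is the defender's payoff in both Nash and Stackelberg equilibrium. A defense *guarantees* $v$ if it earns at least $v$ in expectation against every attack.

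### 2.2 Preliminaries

Besides the minimax theorem for concave–convex functions, we use three known results.

**Theorem 1** *(Ellipsoid method [17]).* Given a separation oracle for a rational polytope, one can find a point in it, or conclude that it is empty, in oracle time polynomial in the dimension and the facet complexity.

**Theorem 2** *(Small-space verification [16]).* Every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. Members can be made to be accepted with probability at least $2/3$, and non-members are accepted with probability at most $1/2$.

**Theorem 3** *(Motzkin–Straus [18]).* If a graph has no clique of size $\kappa$, then for all $x\ge0$,
$$\sum_{uv\text{ an edge}}x_ux_v\le\tfrac12\Big(1-\tfrac1{\kappa-1}\Big)\Big(\sum_ux_u\Big)^2 .$$

## 3. An Approximate Compact Representation

In Sections 3 and 4 we scale the weights so that $W=1$. We fix $\epsilon$ with $1/\epsilon\ge2$ an integer, and put $\delta=\epsilon^4$.

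### 3.1 Blocks and Twigs

Root $T$ anywhere. The *skeleton* consists of the nodes whose subtree weighs more than $\delta$. The components left after its removal are the *twigs*, and each weighs at most $\delta$. The *load* of a skeleton node is its weight plus the weight of the twigs attached to it.

We partition the skeleton into *blocks*. Its root, its leaves and its branching nodes are blocks by themselves. The remaining nodes form paths, which we cut greedily into subpaths of load at most $\delta^2$. A node of larger load is left alone. Let $M$ be the number of blocks and $\eta=\delta/M$. Contracting the blocks of the skeleton gives the *block tree*.

For a twig node $v$, let $P_v$ be the path from $v$ to the top node of its twig. Given a deleted set $X$, call a block *broken* if it meets $X$. Define the *mass* of a block $B$ by
$$m_B(X)=w(B)+\sum_{v\text{ in a twig of }B}w_v\,\mathbb 1\{P_v\cap X=\emptyset\}.$$
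For a set $\mathcal Z$ of blocks, let
$$\Phi_{\mathcal Z}(m)=\sum_R\Big(\sum_{B\in R}m_B\Big)^2,$$
where $R$ ranges over the components of the block tree minus $\mathcal Z$.

**Lemma 1** *(Block approximation).* We have $M\le7/\delta^2$. If $\mathcal Z$ is the set of blocks broken by $X$, then $0\le f(X)-\Phi_{\mathcal Z}(m(X))\le4\delta$.

### 3.2 Moves on the Skeleton

The approximate payoff treats the nodes of a block alike, so only counts matter. We describe an attack by a pair $(\alpha,A)$, where $\alpha_B$ counts the attacked nodes of $B$ and $A$ is the set of attacked twig nodes. We describe a defense by $(\beta,D)$, where $\beta_B$ counts the *unprotected* nodes of $B$ and $D$ is the set of protected twig nodes. These pairs are feasible when
$$|A|\le c(\alpha):=c-\sum_B\alpha_B,\qquad |D|\le k(\beta):=k-\sum_B(|B|-\beta_B).$$

Suppose either player places its nodes uniformly at random in each block. Then the blocks break independently, with probabilities
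$$\rho_B(\alpha_B,\beta_B)=1-\binom{|B|-\beta_B}{\alpha_B}\Big/\binom{|B|}{\alpha_B}.$$
Let $\Phi_{\alpha,\beta}=\mathbb E\,\Phi_{\mathcal Z}$. This is a convex quadratic form. On $\{m\ge0,\ \|m\|_1\le1\}$ its values lie in $[0,1]$ and its partial derivatives lie in $[0,2]$. Changing $\alpha$ or $\beta$ changes its value there by at most the total change in the $\rho_B$.

**Lemma 2** *(Few skeleton moves).* For each block $B$ there is a list of at most $1/\eta$ numbers, taken from the elements of $\{0,|B|\}\cup\{\lfloor(1+\eta)^j\rfloor:j\ge0\}$ that are at most $|B|$, with the following property. Some distribution on feasible pairs $(\beta,D)$, with every $\beta_B$ in its list, satisfies
$$\mathbb E\,\Phi_{\alpha,\beta}(m(A\setminus D))\ge\mathrm{val}-6\delta$$
for all feasible $(\alpha,A)$.

### 3.3 Moves on the Twigs

Let $t$ assign a number in $[0,1]$ to every twig node. Define
$$m_B(A,t)=w(B)+\sum_{v\text{ in a twig of }B}w_v\min\big(\{t_i:i\in A\cap P_v\}\cup\{1\}\big).$$
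This function is concave in $t$. It equals $m_B(A\setminus D)$ when $t$ is the indicator of $D$.

**Lemma 3** *(Defender rounding).* If $\sum_it_i\le k'$, one can compute in polynomial time a distribution on sets $D$ of size at most $k'$ such that, for all $\alpha,\beta,A$,
$$\mathbb E\,\Phi_{\alpha,\beta}(m(A\setminus D))\ge\Phi_{\alpha,\beta}(m(A,t))-2\delta .$$

Convexity rewards the defender for any variance in the masses. The attacker can remove his contribution to this variance by treating the twigs independently.

**Lemma 4** *(Attacker concentration).* For every distribution $p$ on twig sets of size at most $c'$, there is another such distribution $p'$ such that, for all $\alpha,\beta,D$,
$$\mathbb E_{p'}\Phi_{\alpha,\beta}(m(A\setminus D))\le\Phi_{\alpha,\beta}\big(\mathbb E_p\,m(A\setminus D)\big)+7\epsilon .$$

## 4. Solving the Game to Any Fixed Accuracy

**Theorem 4** *(Approximation scheme).* Given a node-weighted tree, budgets $c,k$ and $\epsilon>0$, one can compute a number within $\epsilon W^2$ of $\mathrm{val}$ and an efficiently samplable defense that guarantees $\mathrm{val}-\epsilon W^2$. The time is $F(\epsilon)$ times a fixed polynomial in the input length.

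The function $F$ is triply exponential in a power of $1/\epsilon$, so the result is not a practical algorithm.

### 4.1 The Compact Program

Fix lists of the form allowed in Lemma 2. In block $B$, call two values of $\alpha_B$ equivalent if they give the same $\lfloor\rho_B(\alpha_B,\beta_B)/\eta\rfloor$ for every listed $\beta_B$. Let $\mathcal A$ consist of the vectors $\alpha$ with $c(\alpha)\ge0$ whose entries are the smallest in their classes.

Let $\mathcal Y$ be the set of nonnegative $y\in\eta\mathbb Z^M$ with $\|y\|_1\le1$. Let $\ell_{\alpha,\beta,y}$ be the tangent plane of $\Phi_{\alpha,\beta}$ at $y$. A *label* $j=(\beta,(y_\alpha)_{\alpha\in\mathcal A})$ consists of a listed $\beta$ with $k(\beta)\ge0$ and one point of $\mathcal Y$ for each $\alpha\in\mathcal A$. The number of labels is bounded by a function of $\epsilon$.

**Compact Program.** The variables are a probability vector $q$ on the labels and vectors $z^j$ with $0\le z^j_i\le q_j$ and $\sum_iz^j_i\le k(\beta)q_j$. We maximize
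$$\Lambda(q,z)=\min_{\alpha\in\mathcal A,\ |A|\le c(\alpha)}\ \sum_jq_j\,\ell_{\alpha,\beta,y_\alpha}\big(m(A,z^j/q_j)\big),\tag{1}$$
where terms with $q_j=0$ vanish. The tangent planes have nonnegative slopes, so each sum in (1) is concave and piecewise linear in $(q,z)$. Let $\Lambda^*$ be the optimum.

**Lemma 5** *(Correctness).* (a) Every feasible $(q,z)$ yields a defense that guarantees $\Lambda(q,z)-3\delta$. (b) For the lists of Lemma 2, $\Lambda^*\ge\mathrm{val}-7\epsilon-7\delta$.

**Lemma 6** *(Efficiency).* In time $F(\epsilon)$ times a fixed polynomial, one can find a number $v$ and a feasible $(q,z)$ with $\Lambda(q,z)\ge v\ge\Lambda^*-3\delta$.

### 4.2 The Algorithm

**Algorithm 1.**

1. Enumerate all choices of lists, skipping those that have no label.
2. Apply Lemma 6 to each choice, and keep the result with the largest $v$.
3. Output $v$ and the defense of Lemma 5(a).

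There are $O(\eta^{-1}\log n)^{M/\eta}$ choices, which is at most $n$ times a function of $\epsilon$. The output satisfies $\mathrm{val}-7\epsilon-10\delta\le v\le\mathrm{val}+3\delta$, and the defense guarantees $v-3\delta\ge\mathrm{val}-20\epsilon$. Rescaling $\epsilon$ proves Theorem 4.

## 5. Solving the Game Exactly Is EXP-complete

**Theorem 5** *(EXP-completeness).* For trees with weights in binary, deciding whether $\mathrm{val}\ge v$ is EXP-complete. Approximating $\mathrm{val}$ within $\epsilon W^2$, with $\epsilon$ given in binary, is EXP-hard. Both statements hold for trees consisting of one path with two-node paths attached to it.

The reduction passes through an intermediate game, in which the attacker's sets must satisfy a subset-sum condition.

### 5.1 The Spine Game

The *spine* is the path $0,1,\dots,N+1$. Nodes $0$ and $N+1$ are its *ends*, and the others are *inner*. For a subset $X$ of the spine, put $\Delta(\emptyset)=0$, and otherwise
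$$\Delta(X)=2+|X\cap\{0,N+1\}|.$$
This is the damage caused by deleting $X$ when the ends weigh $1$ and the inner nodes weigh $0$. Write $\gamma_i=\Delta(\{i\})$ and $\Gamma=\sum_i1/\gamma_i=N/2+2/3$.

**Definition 1** *(Spine game).* A spine game has an attack size $s$ with $3\le s\le N$, a positive integer $\Omega$, and a list of *items*. Item $j$ has a positive integer weight $\omega_j$ and an inner *host* node $h(j)$, and it is either *rigid* or *optional*. A subset $S$ of the spine is *legal* if:

- $|S|=s$, and $S$ contains both ends or neither;
- some set of items hosted in $S$, including all rigid items hosted in $S$, has total weight $\Omega$.

The game also has an integer $K$ with $2\le K\le N$ and a rational $\sigma$ with $0<\sigma\le\sigma_1(K-1)/2$, where $\sigma_1=s/\Gamma$. For $t\ge1$ put
$$\pi(t)=\sigma_1+\sigma\bar t^{\,2},\qquad \bar t=\frac{\min(t,K)-1}{K-1}.$$
The *surplus* of a distribution on legal sets at a nonempty set $U$ is $\mathbb E\,\Delta(S\cap U)-\pi(|U|)$.

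The surplus compares the defender's loss from leaving $U$ unprotected with her gain from spending the freed resources elsewhere. It vanishes at $\{i\}$ exactly when $\Pr[i\in S]$ equals $\bar a_i:=\sigma_1/\gamma_i$. Note that $\sum_i\bar a_i=s$.

**Definition 2** *(Feasibility).* A spine game is *$\zeta$-feasible* if both of the following hold.

- **(F1)** Some distribution on legal sets has marginals $\bar a$ and surplus at least $\zeta$ at every $U$ with $|U|\ge2$.
- **(F2)** Every $y$ with $\|y-\bar a\|_\infty\le\zeta$, $\sum_iy_i=s$ and $y_0=y_{N+1}$ is the marginal vector of some distribution on legal sets.

**Lemma 7** *(Realization by a tree).* Given a spine game and a rational $\zeta\in(0,1)$, one can compute in polynomial time a tree game of the shape in Theorem 5, and a number $v_0$, with the following properties.

(a) If the spine game is $\zeta$-feasible, then $\mathrm{val}\le v_0+\zeta/40$.

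(b) If a mixed attack holds the defender to $v_0+\zeta/20$, then some distribution on legal sets, with no larger support, has surplus greater than $-\zeta$ everywhere.

(c) The total weight is polynomial in $N+\Omega+\sum_j\omega_j+1/\sigma+1/\zeta$.

Each item becomes a two-node branch that the attacker must cut at one of its two nodes. The outer weight is chosen so that the two cuts do equal damage to first order. The second-order term of the network value then penalizes any violation of the subset-sum equation.

### 5.2 Encoding an Exponential Computation

A *sparse packing program* maximizes $\sum_v\xi_v$ over $\xi\ge0$, subject to the condition that the variables in each *row* sum to at most $1$. Variables and rows have $\ell$-bit names. Each variable lies in exactly $d$ rows, where $d$ is a constant. A circuit recognizes the variables and lists their rows.

**Lemma 8** *(Hardness of packing).* For each language in EXP, an input $x$ can be mapped in polynomial time to a sparse packing program, an integer $B>2^{|x|}$ and a rational $g\in(0,1)$. The optimum is $B$ if $x$ is not in the language, and less than $B-g$ if it is.

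**Lemma 9** *(From packing to the spine).* From such a triple one can compute in polynomial time a spine game and a rational $\zeta$ with two properties.

(a) If the optimum is $B$, the game is $\zeta$-feasible.

(b) Any distribution on legal sets with surplus greater than $-\zeta$ everywhere yields a packing of value greater than $B-g$, with no larger support.

By Lemmas 7–9, a non-member gives $\mathrm{val}\le v_0+\zeta/40$ and a member gives $\mathrm{val}>v_0+\zeta/20$. This proves hardness. The value is the optimum of a linear program of exponential size, so the problem is in EXP. Theorem 5 follows.

## 6. Consequences

The hardness in Theorem 5 uses large weights. Applying Lemma 7 to attacks of size three keeps the weights small, and shows that Theorem 4 cannot be made fully polynomial.

**Theorem 6** *(No fully polynomial scheme).* Unless P = NP, no algorithm approximates $\mathrm{val}$ on unit-weight trees within $\epsilon n^2$ in time polynomial in $n$ and $1/\epsilon$.

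Theorem 5 also limits how equilibria can be found and described.

**Corollary 1** *(Limits of exact methods).* The following hold for trees with binary weights.

(a) No polynomial-time algorithm computes $\mathrm{val}$.

(b) There are infinitely many games in which every optimal attack has support of size $2^{n^{\Omega(1)}}$.

(c) Unless $\mathrm{EXP}=\mathrm P^{\mathrm{NP}}$, the value cannot be computed in polynomial time even with oracles for both players' best responses to explicitly listed mixed strategies.

(d) Unless EXP = PSPACE, defenses guaranteeing $\mathrm{val}-\epsilon W^2$ cannot always be sampled by circuits of size polynomial in the input length and $\log(1/\epsilon)$.

By part (c), under the stated assumption, the equivalence between equilibria and best responses in [3, 4] does not extend to unbounded attacker resources, even on trees.

## 7. Conclusions and Future Work

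For the quadratic network game on weighted trees with arbitrary budgets, we showed that any fixed additive accuracy is achievable in polynomial time. Inverse polynomial accuracy is NP-hard, and exact solution is EXP-complete. Three questions remain open.

- **Exact solution with unit weights.** We proved NP-hardness, but our EXP-hardness proof needs exponentially large weights.
- **Multiplicative approximation.** Theorem 4 says little when the value or the damage is far below $W^2$.
- **Bounded treewidth.** Our scheme uses the symmetry among the nodes of a path, which has no evident analogue in wider graphs.

# Appendix

## A. Lemmas in Section 3

### A.1 Proof of Lemma 1

The skeleton has fewer than $1/\delta$ leaves, since their subtrees are disjoint. So it has at most $2/\delta+1$ root, leaf and branching nodes, joined by at most $2/\delta$ paths. Two consecutive blocks on a path have total load above $\delta^2$. Hence $M\le4/\delta+1+2/\delta^2\le7/\delta^2$.

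Call a block with more than one node *long*. A long block has load at most $\delta^2$, and a path between its two neighboring blocks uses all of its nodes. Hence distinct components $R$ of the block tree minus $\mathcal Z$ lie in distinct components $C_R$ of $T-X$. Also $w(C_R)\ge m(R):=\sum_{B\in R}m_B$.

The rest of $C_R$ lies in broken long blocks adjacent to $R$ and in their twigs. There are at most $1/\delta+1$ such blocks, because the neighbors below $R$ lead to distinct skeleton leaves. Thus $w(C_R)\le m(R)+2\delta$, and $w(C_R)^2-m(R)^2\le4\delta\,w(C_R)$.

Every other component $C$ lies in one twig, or in at most two broken long blocks and their twigs. So $w(C)^2\le\delta\,w(C)$. Summing over components proves the lemma. ∎

### A.2 Proof of Lemma 2

Take an optimal defense, and play it against $(\alpha,A)$ placed uniformly in the blocks. By Lemma 1, $\mathbb E\,\Phi_{\alpha,\beta}(m(A\setminus D))\ge\mathrm{val}-4\delta$.

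Write $\beta_B=Q(\xi)$, where $Q$ is the quantile function of $\beta_B$ and $\xi$ is uniform on $(0,1]$. Round $\beta_B$ up to the next of $Q(\eta),Q(2\eta),\dots,Q(1)$. The result is at most $Q(\min(\xi+\eta,1))$. So the expectation of any nondecreasing $[0,1]$-valued function of $\beta_B$ rises by at most $\eta$. This applies to $\rho_B(\alpha_B,\cdot)$ for every $\alpha_B$.

Round up again to the grid in the statement, which multiplies $\beta_B$ by at most $1+\eta$. The function $\rho_B(\alpha_B,\cdot)$ is concave and vanishes at $0$, so it rises by at most $\eta$ more. Both roundings increase $k(\beta)$ or leave it unchanged, so they preserve feasibility. The total loss is at most $2M\eta=2\delta$. ∎

### A.3 Proof of Lemma 3

In each twig, protect the set $\{i:t_i\ge\xi\}$ with $\xi$ uniform on $(0,1]$. The expected mass vector is then $m(A,t)$, and the expected total size is at most $k'$.

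These distributions, one for each twig, form a point in a product of simplices cut by one linear inequality. Write this point as a convex combination of polynomially many vertices, and draw a vertex accordingly. At a vertex, at most one twig has a non-deterministic choice. Protect nothing in that twig. The resulting set has size at most $k'$.

Abandoning one twig changes the mass vector by at most $\delta$ in $\ell_1$. Jensen's inequality and the bound on the derivatives of $\Phi_{\alpha,\beta}$ finish the proof. ∎

### A.4 Proof of Lemma 4

We may assume $c'>0$. Independently for each twig $\tau$, draw $A_\tau$ with the law of $A\cap\tau$ under $p$. Taking the union preserves the mean $\bar m=\mathbb E_p\,m(A\setminus D)$. For each $\mathcal Z$, independence gives
$$\mathbb E\,\Phi_{\mathcal Z}(m)=\Phi_{\mathcal Z}(\bar m)+\sum_R\operatorname{Var}m(R)\le\Phi_{\mathcal Z}(\bar m)+\sum_\tau w(\tau)^2\le\Phi_{\mathcal Z}(\bar m)+\delta .$$

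We restore the budget in three steps.

1. Discard every $A_\tau$ larger than $\epsilon^3c'$. By Markov's inequality, the affected twigs have expected total weight at most $\delta/\epsilon^3=\epsilon$.
2. Discard each remaining $A_\tau$ independently with probability $\epsilon$. The total size now has mean at most $(1-\epsilon)c'$ and variance at most $\epsilon^3c'^2$.
3. If the size exceeds $c'$, discard everything. By Chebyshev's inequality, this has probability at most $\epsilon$.

The expected $\ell_1$ change in the mass vector is at most $3\epsilon$. So the payoff rises by at most $6\epsilon$, and $6\epsilon+\delta\le7\epsilon$. ∎

## B. Lemmas in Section 4

### B.1 Proof of Lemma 5

(a) Draw a label $j$ from $q$. Leave a uniformly random set of $\beta_B$ nodes unprotected in each block $B$, and protect its other nodes. Independently, round $z^j/q_j$ by Lemma 3.

Given a feasible attack $(\alpha,A)$, let $\alpha'\in\mathcal A$ consist of the representatives of the entries of $\alpha$. Then $|A|\le c(\alpha')$, and $\Phi_{\alpha,\beta}\ge\Phi_{\alpha',\beta}-\delta$ for every listed $\beta$. A convex function dominates its tangent planes. So Lemmas 1 and 3 show that the expected payoff is at least $\Lambda(q,z)-3\delta$.

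(b) By the minimax theorem, there is a distribution on pairs $(\alpha,A)$ under which the sum in (1) has expectation at most $\Lambda^*$ for all feasible $(q,z)$. Let $\pi_\alpha$ be the probability of $\alpha$, and let $p_\alpha$ be the conditional law of $A$.

Fix a feasible $(\beta,D)$ with $\beta$ listed. Put $\bar m_\alpha=\mathbb E_{p_\alpha}m(A\setminus D)$, and let $y_\alpha\in\mathcal Y$ be this vector rounded down. Since $\Phi_{\alpha,\beta}$ is a quadratic form,
$$\Phi_{\alpha,\beta}(\bar m_\alpha)-\ell_{\alpha,\beta,y_\alpha}(\bar m_\alpha)=\Phi_{\alpha,\beta}(\bar m_\alpha-y_\alpha)\le(M\eta)^2\le\delta .$$
Put all of $q$ on the label $(\beta,(y_\alpha))$, and let its vector $z^j$ be the indicator of $D$. This gives $\sum_\alpha\pi_\alpha\Phi_{\alpha,\beta}(\bar m_\alpha)\le\Lambda^*+\delta$.

Replace each $p_\alpha$ using Lemma 4. The resulting mixed attack does not depend on $(\beta,D)$, and it holds every such pair to $\Lambda^*+\delta+7\epsilon$. By Lemma 2, this quantity is at least $\mathrm{val}-6\delta$. ∎

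### B.2 Proof of Lemma 6

Given a feasible $(q,z)$, round each $z^j/q_j$ down to multiples of $\delta$. This lowers each sum in (1) by at most $2\delta$.

For fixed $\alpha$, the rounded sum is a constant plus one term for each twig node $v$. That term depends only on the vector, indexed by labels, of the minima over $A\cap P_v$. So we can minimize the rounded sum by dynamic programming. A state consists of a node, the vector of minima over its attacked ancestors in the twig, and a budget for its subtree. Sibling subtrees and different twigs are combined by splitting the budget. The number of possible vectors depends only on $\epsilon$.

For a target $v'$, evaluate the unrounded sum at the minimizing pair $(\alpha,A)$. If it is below $v'$, a linear piece attaining this value separates $(q,z)$ from the polytope $\{\Lambda\ge v'\}$. Otherwise $\Lambda(q,z)\ge v'-2\delta$, and we stop.

By Theorem 1, we reach such a point whenever $v'\le\Lambda^*$. Try all multiples of $\delta$ in $[-1,1]$, and return $v=v'-2\delta$ for the largest successful one. ∎

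## C. Lemmas in Section 5

### C.1 Proof of Lemma 7

In this proof, $O(\cdot)$ hides factors polynomial in $N+\Omega+\sum_j\omega_j+1/\sigma+1/\zeta$. The integer $G$ is a sufficiently large polynomial in the same quantity.

Put $Z=1+\Omega+\sum_j\omega_j$ and $E^*=\Omega+2Z$. Add two optional items of weight $Z$ at every inner node.

**The tree.** It has three parts.

- The spine has ends of weight $G$ and inner nodes of weight $0$.
- For each item $j$, attach a two-node *branch* to $h(j)$. Its near node has weight $\omega_j$. Its far node has squared weight $4G\omega_j+\lambda_j$, where $\lambda_j=O(1)$ is chosen below.
- Attach a path, the *tail*, to node $0$. In order, it has $N+3$ spacer nodes, a node $o$, another $N+3$ spacers, and $K-1$ final nodes. Spacers have weight $G^{2/3}$, and final nodes have weight $G\sqrt\sigma/(K-1)$. Node $o$ has squared weight $\mu-\sqrt G$, where $\mu=\sigma_1G^2+O(G)$ is chosen below.

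Rational approximations to these weights change every payoff by $O(1/G)$, which the estimates below absorb. Property (c) is then clear.

Set $k=N+2$. Let $c$ be $s$ plus the number of branches plus the number of tail nodes.

**A reference defense.** Let $D_\emptyset$ be the whole spine. For nonempty $U$, let $D_U$ consist of the spine minus $U$, the node $o$, and the first $\min(|U|,K)-1$ final nodes. The reference defense plays $D_{\{i\}}$ with probability
$$u_i=\frac{6ZG+\lambda_i'}{\gamma_iG^2},$$
where $\lambda'_i=O(1)$ is chosen below. Otherwise it plays $D_\emptyset$. Let $\Psi(A)$ be its expected payoff against $A$.

Call $A$ *normal* if it consists of the whole tail, one node of each branch, and a set $S$ of $s$ spine nodes. For a normal attack we use the following notation.

- $a_i=\mathbb 1\{i\in S\}$ and $\nu=a_0+a_{N+1}$.
- $x_j=1$ if the far node of branch $j$ is attacked, and $x_j=0$ otherwise.
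- $E=\sum_j\omega_jx_j$, and $E_i$ is the part of this sum hosted at $i$.

Against $D_\emptyset$ the payoff is
$$(2G+E)^2+\sum_j(1-x_j)(4G\omega_j+\lambda_j)=\text{const}+E^2-\sum_j\lambda_jx_j .$$
Against $D_{\{i\}}$ it is this quantity plus $\mu-\sqrt G-L_i+O(1)$, where
$$L_i=a_i\big(\gamma_iG^2+2G(E+E_i)\big).$$
Since $\sum_ia_i=s$,
$$\sum_iu_iL_i=6ZGs+\sum_i\lambda'_ia_i+(6Zs-2Z\nu)E+6Z\sum_j\omega_jx_ja_{h(j)}+O(1/G).$$
Up to $O(1/G)$, the terms of $\Psi$ that are not affine in $(x,a)$ are therefore
$$E^2+2Z\nu E-6Z\sum_j\omega_jx_ja_{h(j)}.$$
On binary vectors, these are also the non-affine terms of
$$\mathcal P=(E+Z\nu-E^*)^2+Z^2\nu(2-\nu)+3Z\sum_{j\text{ rigid}}\omega_j(x_j-a_{h(j)})^2+6Z\sum_{j\text{ optional}}\omega_jx_j(1-a_{h(j)}).$$
Choose $\lambda_j$ and $\lambda_i'$ so that the linear terms agree as well. Then, for an explicit constant $v_0=4G^2+O(G)$,
$$\Psi(A)=v_0+\mathcal P+O(1/G)\qquad\text{for every normal }A.\tag{2}$$

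Call a normal attack *valid* if $\mathcal P=0$. Otherwise $\mathcal P\ge1$. For a valid attack, the equation $E+Z\nu=E^*$ forces the chosen original items to weigh $\Omega$, so $S$ is legal. Conversely, every legal $S$ extends to a valid attack. If $\nu=0$, use two added items hosted in $S$, and if $\nu=2$, use none.

**Attacks that are not normal.** First suppose that $A$ contains the tail and meets every branch, and let $S$ be its spine part. If $A$ is not normal, then $|S|<s$, and at most $s-|S|$ branches are attacked twice. Each such branch lowers $\Psi$ by $4G\omega_j+O(1)\le4ZG+O(1)$. Each missing spine attack raises $\Psi$ by $6ZG+O(1)$. Hence $\Psi(A)\ge v_0+2ZG-O(1)$.

In the remaining case, enlarge $A$ to $A'$ by adding the tail and the far node of every untouched branch, ignoring the budget. Then $\Psi(A')=4G^2+O(G)$. Against $D_\emptyset$, a surviving tail node adds at least $G^{4/3}$, and an untouched branch adds at least $G^{3/2}$. So $\Psi(A)\ge v_0+G^{4/3}/2-O(G)$.

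Thus every attack that is not valid satisfies $\Psi(A)\ge v_0+1-O(1/G)$.

**Proof of (b).** By this bound and (2), the given mixed attack is invalid with probability at most $\zeta/10$. Consider the law of $S$ conditional on validity. If its surplus at some $U$ were at most $-\zeta$, then $D_U$ would earn at least
$$(1-\zeta/10)\big((4+\zeta)G^2-O(G)\big)\ge(4+\zeta/2)G^2-O(G)>v_0+1 .$$
This is a contradiction.

**Proof of (a).** On valid attacks, $\sum_ia_iE_i=E=E^*-Z\nu$. Therefore
$$\sum_iL_i/\gamma_i=sG^2+G\,H(\nu),\qquad H(\nu)=(E^*-Z\nu)(s+1-\nu/3).$$
We define $\mu$ by
$$\Gamma\mu=sG^2+G\big((1-\bar a_0)H(0)+\bar a_0H(2)\big).$$

Extend the distribution of (F1) to a distribution $p$ on valid attacks. Then $\mathbb E_pL_i=\mu+Ge_i$ with $e_i=O(1)$ and $e_0=e_{N+1}$. The choice of $\mu$ gives $\sum_ie_i/\gamma_i=0$.

Take $C=O(1)$ with $C\ge1$ and $|e_i|\le C\zeta$. By (F2), some distribution $\tilde p$ on valid attacks has marginals $\bar a_i-e_i/(\gamma_iC)$. The mixture $p'=(1-C/G)p+(C/G)\tilde p$ satisfies $\mathbb E_{p'}L_i=\mu+O(1)$ for every $i$.

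Against $p'$, each $D_{\{i\}}$ therefore earns $\sqrt G+O(1)$ less than $D_\emptyset$. Since $\sum_iu_i=O(1/G)$, equation (2) shows that $D_\emptyset$ earns $v_0+O(G^{-1/2})$.

Consider any other defense, and let $U$ be the set of unprotected spine nodes. Then $U\ne\emptyset$, and at most $|U|$ nodes are protected off the spine. Each run of spacers is longer than $k$, so it contains a deleted node. Spacers and branches thus contribute $O(G^{5/3})$.

Node $o$ and the final nodes contribute at most $\pi(|U|)G^2+O(G)$. Indeed, one more final node gains at most $2\sigma G^2/(K-1)\le\sigma_1G^2$, so protecting $o$ first is best up to $O(G)$.

If $|U|\ge2$, the expected payoff is at most $(4-\zeta)G^2+O(G^{5/3})$ by (F1). If $|U|=1$, then $o$ is unprotected, and the expected payoff is at most $(4-\sigma_1/2)G^2+O(G^{5/3})$. Both are below $v_0$. Hence $\mathrm{val}\le v_0+O(G^{-1/2})\le v_0+\zeta/40$. ∎

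### C.2 Proof of Lemma 8

Apply Theorem 2 to an exponentially padded version of the language. This gives a fixed one-tape machine with existential states, which supply the prover's bits, and fair-coin states. It uses polynomial space, which we take to be at least $|x|$. It halts within $\tau=2^{\mathrm{poly}(|x|)}$ steps on every path from the initial configuration $u_0$.

Let $\mathrm{acc}(u)$ be the maximum acceptance probability from configuration $u$. Then $\mathrm{acc}(u_0)\ge2/3$ for members, and $\mathrm{acc}(u_0)\le1/2$ for non-members.

Each configuration $u$ has variables $h^1_u,h^2_u,\bar z_u$, where $\bar z_u$ is omitted if $u$ is accepting. There are two further variables $e^1,e^2$. Write $z_u=h^1_u+h^2_u$. The rows are:

- $\bar z_u+z_u\le1$ for every $u$, and $e^1+e^2\le1$;
- $\bar z_u+z_{u'}\le1$ for every successor $u'$ of an existential $u$;
- $\bar z_u+h^1_{u'}+h^2_{u''}\le1$ and $\bar z_u+h^2_{u'}+h^1_{u''}\le1$ for a coin configuration $u$ with successors $u',u''$;
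- $z_{u_0}+e^1\le1$ and $z_{u_0}+e^2\le1$.

Configurations have boundedly many predecessors, so each variable lies in boundedly many rows. We add private rows to make this number exactly $d$.

Let $B$ be the number of configurations plus one. The $B$ rows of the first kind partition the variables, so the optimum is at most $B$. For a non-member, it is attained by $h^1_u=h^2_u=\mathrm{acc}(u)/2$, $\bar z_u=1-\mathrm{acc}(u)$ and $e^1=e^2=1/2$.

Suppose a packing has value at least $B-g$. Then each row of the first kind sums to at least $1-g$. It follows that $z_u\ge1-g$ at accepting configurations, $z_u\ge\max_{u'} z_{u'}-g$ at existential ones, and $z_u\ge(z_{u'}+z_{u''})/2-g$ at coin ones. By induction on the remaining time, $z_{u_0}\ge\mathrm{acc}(u_0)-(\tau+1)g$. The last two rows give $z_{u_0}\le(1+g)/2$. With $g=1/(6\tau+12)$, this is impossible for a member. ∎

### C.3 Proof of Lemma 9

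**Sets for the variables.** Choose a polynomially bounded $K\ge\max(17,8d^2\ell)$ with $8^{1-K/2}\le g/(4NB^2)$. Here $N=100rqK$, $r=dK$, and $q$ is a prime in $(K,2K]$.

Read the name of a row $R$ as a polynomial of degree less than $\ell$ over $\mathbb F_q$. Let $C_R\subseteq[K]\times\mathbb F_q$ be its graph. Distinct rows share fewer than $\ell$ points. For a variable $v$, let $I_v$ be the union of $C_R$ over its $d$ rows. We pad this set to size $r$ with at most $d^2\ell$ points from a separate set of $r$ points.

**The spine game.** Put $s=N-r$ and
$$\hat a=1-\frac{\sigma_1}2=\frac{r+4/3}{N+4/3}.$$
This is the prescribed probability that an inner node is spared. Split the inner nodes into $V_1$, of size $\lceil1/\hat a\rceil+1$, and $V_2$. Then $|V_1|\ge qK+r+2$ and $|V_2|\ge8(r+1)$. We place all the sets $I_v$ inside $V_1$, leaving two nodes $h_1,h_2\in V_1$ outside all of them.

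We want the item condition to say that $V_1\setminus S$ is a singleton or some $I_v$. This is an NP predicate of the bits $a_i=\mathbb 1\{i\in S\}$, $i\in V_1$. By the standard reduction to one-in-three satisfiability, it is the projection of a polynomial-size system of binary equations. Each equation says that three literals, or a literal and its complement, sum to $1$.

Represent the literal $a_i$ by a rigid item hosted at $i$. Represent every other literal by the sum of two optional items, hosted at $h_1$ and $h_2$. Combining the equations as digits in base $7$ gives the weights and $\Omega$. Every intended $S$ contains $h_1$ or $h_2$, so the legal sets are as desired. Call a legal set *real* if $V_1\setminus S$ is some $I_v$.

Finally, put
$$\theta=\frac{|V_1|\hat a-1}{r-1},\qquad b=\frac{\theta}{B-g/2},\qquad\sigma=2(\hat a-b).$$
Then $1/N\le\theta\le\hat a/8$. We take $\zeta$ to be a sufficiently small inverse polynomial in $N$, $B$ and $1/g$.

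**Proof of (b).** The surplus bounds at singletons show that every marginal exceeds $\bar a_i-\zeta/2$. The marginals sum to $s$, so each is within $N\zeta$ of $\bar a_i$. Since $\mathbb E|V_1\setminus S|=1+(r-1)\Pr[\text{real}]$, we get $\Pr[\text{real}]\ge\theta-N^2\zeta$.

We have $\pi(K)=2(1-b)$. So the surplus bound at $U=C_R$ gives $\Pr[C_R\cap S=\emptyset]<b+\zeta$. Assign each real set to a variable $v$ with $I_v=V_1\setminus S$, and divide the probabilities by $b+\zeta$. The result is a packing of value at least $(\theta-N^2\zeta)/(b+\zeta)>B-g$.

**Proof of (a).** Let $\xi$ be an optimal packing. We build the attack in three steps.

1. In $V_1$, spare $I_v$ with probability $\theta\xi_v/B$. Spare singletons with the probabilities that bring every node's chance of being spared up to $\hat a$. By the definition of $\theta$, all these probabilities sum to $1$.
2. Independently, attack both ends with probability $\bar a_0$.
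3. Spare a uniformly random subset of $V_2$, of the size that makes $|S|=s$. This size is at most $2$ for real sets and at most $r+1$ otherwise.

Symmetry in $V_2$ and counting show that the marginals are $\bar a$.

The same construction gives (F2). For $y$ near $\bar a$, recompute $\theta$, the singleton probabilities and the probability of attacking the ends from $y$. When $j$ nodes of $V_2$ must be spared, use a random $j$-subset with marginals proportional to $1-y_i$. Such a subset exists because these marginals are at most $1$.

It remains to bound the surplus when $|U|\ge2$. For any distribution with marginals $\bar a$, and any $i\neq j$,
$$\mathbb E\,\Delta(S\cap\{i,j\})=2\sigma_1-2\Pr[i,j\in S].\tag{3}$$
If $U$ contains an end, (3) gives expected damage at least $4\sigma_1/3>7/3$, whereas $\pi<2$.

Otherwise let $t=|U|$ and $P_U=\Pr[U\cap S=\emptyset]$. The surplus is
$$2\big(\hat a-(\hat a-b)\bar t^{\,2}-P_U\big).$$

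Suppose $t<K/2$. A set that is not real spares only one node of $V_1$, so it spares two given nodes with probability at most $\hat a/8$. Thus $P_U\le\theta+\hat a/8\le\hat a/4$. Since $\bar t\le1/2$, the surplus is at least $\hat a$.

Suppose $t\ge K/2$, and that a real set for the variable $v$ spares $U$. At least $K/2-d^2\ell-2\ge d^2\ell$ points of $U$ lie in the rows of $v$. So some row $R$ of $v$ contains at least $d\ell$ of them. If a real set for $v'$ also spares $U$, then some row of $v'$ contains $\ell$ of these points, and that row must be $R$.

Real sets therefore contribute at most $\theta/B$ to $P_U$. The other sets contribute at most $8^{1-K/2}$. Since $b-\theta/B\ge g/(2NB^2)$, the surplus is at least $2(b-P_U)\ge g/(2NB^2)\ge\zeta$. ∎

## D. Results in Section 6

### D.1 Proof of Theorem 6

We reduce from Clique. Let the graph have $n_0$ vertices and $m_0\ge1$ edges, and let the clique size be $\kappa$, with $3\le\kappa\le n_0$. In this proof, $O(\cdot)$ hides polynomials in $n_0$, and $N$ is a sufficiently large polynomial in $n_0$.

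**The spine game.** Put $s=3$ and $C=100n_0^3$. The inner nodes include $C$ copies of each vertex and one node for each edge. The remaining inner nodes form the *pool*. A *pattern* is the empty set, a single copy, or an edge node together with one copy of each of its endpoints.

Give each non-pool node a rigid item. Choose the weights greedily, in a polynomial range, so that distinct sets of at most three have distinct sums. Let $\Omega$ be one more than twice their total. For each pattern $R$, put an optional item of weight $\Omega-\omega(R)$ at every inner node. Exactly one optional item must be used. So the item condition says that the inner nodes of $S$ outside the pool form a pattern.

Put $a=\sigma_1/2=3/(N+4/3)$ and $z_0=C\kappa+\binom\kappa2$. Set
$$K=N-z_0,\qquad b=a\Big(\tbinom\kappa2-\tfrac18\Big),\qquad\sigma=2(1-a-b),\qquad\zeta=N^{-2}.$$

**If there is a clique.** Suppose some distribution has surplus greater than $-\zeta$ everywhere. Then each edge node is attacked with probability greater than $a-\zeta/2$. Let $U$ consist of all inner nodes except the copies and edge nodes of the clique. Then $|U|=K$, and $S$ misses $U$ with probability at least $\binom\kappa2(a-\zeta/2)$. The surplus at $U$ is at most $-a/4+\kappa^2\zeta<-\zeta$, a contradiction. By Lemma 7(b), $\mathrm{val}>v_0+\zeta/20$.

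**If there is no clique.** Choose each edge with probability $a$, together with uniformly random copies of its endpoints. Choose single copies with the probabilities that raise their marginals to $a$. Choose the two ends with probability $\bar a_0=2a/3$. These events are mutually exclusive and have total probability $O(1/N)$. With the remaining probability, choose nothing. In every case, fill $S$ to size three uniformly from the pool.

The marginals are $\bar a$. Condition (F2) follows as in C.3, by perturbing these probabilities and using proportional marginals in the pool.

Let $t=|U|\ge2$. Any two nodes are attacked together with probability at most $2a/3$. So (3) gives expected damage at least $8a/3$. If $t\le\sqrt N/10$, then $\pi(t)\le2a+a/50$, and the surplus exceeds $\zeta$.

Now let $t>\sqrt N/10$, and let $z$ be the number of inner nodes outside $U$. Let $P_U$ be the probability that no inner node of $U$ is attacked. The surplus is at least $2(Q_U-P_U)$, where
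$$Q_U=b+(1-a-b)(1-\bar t^{\,2}),\qquad 1-\bar t\ge(z-z_0-2)/N .$$
Apply Theorem 3 to the fractions of copies that lie outside $U$. This gives
$$P_U\le a\min\Big\{m_0,\ \tfrac12\Big(1-\tfrac1{\kappa-1}\Big)\frac{z^2}{C^2}\Big\}+\frac{z^3}{N^3}+O\Big(\frac z{N^2}\Big).$$
There are three cases.

1. Suppose $z\le z_0+2+20m_0$. We have $\frac12(1-\frac1{\kappa-1})\kappa^2\le\binom\kappa2-\frac12$, so by the choice of $C$ the minimum is at most $\binom\kappa2-\frac14$. Hence $Q_U-P_U\ge a/8-O(N^{-2})$.
2. Suppose $z_0+2+20m_0<z\le\sqrt N$. Then $P_U\le4m_0/N$ and $Q_U\ge10m_0/N$.
3. Suppose $z>\sqrt N$. Then $P_U\le1-\bar t+O(1/N)$. Both $\bar t$ and $1-\bar t$ are at least $N^{-1/2}/20$. So $Q_U-P_U\ge\bar t(1-\bar t)-O(1/N)\ge N^{-1/2}/50$.

The game is therefore $\zeta$-feasible, and $\mathrm{val}\le v_0+\zeta/40$ by Lemma 7(a).

**Unit weights.** By Lemma 7(c), the tree has polynomial total weight. Attach $\lfloor Lw_v\rfloor$ new leaves to each node $v$, give every node weight $1$, and keep the budgets.

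Fix two pure strategies in the new game, and restrict them to the old nodes. Each old component $C'$ now has size $Lw(C')+O(1)$, and isolated leaves contribute $O(L)$ to the payoff. So the new payoff is $L^2$ times the old payoff, up to $O(L)$. Every old strategy is still available, so the same holds for the values. For a sufficiently large polynomial $L$, an inverse polynomial relative gap remains. ∎

### D.2 Proof of Corollary 1

Part (a) follows from Theorem 5 and the time hierarchy theorem.

For (b), take an EXP language with infinitely many non-members $x$, and apply the reduction to them. An optimal attack holds the defender to $v_0+\zeta/40$. Lemmas 7(b) and 9(b) turn it into a packing of value above $B-1\ge2^{|x|}$, with no larger support. Every variable of a packing is at most $1$, and $n$ is polynomial in $|x|$. This gives the bound.

For (c), a best response to an explicitly listed mixed strategy can be found with an NP oracle.

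For (d), polynomial space suffices to enumerate all small circuits and to evaluate each against every attack. If small samplers always existed, this would approximate $\mathrm{val}$ to the accuracy that Theorem 5 shows to be EXP-hard. ∎
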